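# A sharp width threshold for the adaptive choice of relaxations in certifying enclosures of nondominated sets

Claude

*Autonomous unpublished manuscript*

**Abstract**
Enclosure methods for nonconvex multiobjective problems decide during the run which relaxation to use in which part of the image space. We ask how close this choice can come to the best choice in hindsight. In our model a finite set of feasible image points is given. Each of $K$ nested relaxations is a black box that tests, at a known cost, whether it attains a point strictly below a target, and only these tests are charged. For any number $k$ of objectives, we certify an enclosure of width $(K+1)\varepsilon$ at no more than four times the cost of the cheapest certificate of width $\varepsilon$. For $k\ge3$ the factor $K+1$ is exact: with any smaller factor, no method, even a randomized one, has a cost ratio that is bounded over all instances and costs. Below this threshold, for fixed $K$ and $k\ge5$, the best ratio is $(\log n)^{\Theta(k)}$, where $n$ is the number of local upper bounds. For two objectives, every factor greater than one admits a bounded ratio.

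**Keywords** Multiobjective optimization · Box enclosure · Adaptive piecewise linear relaxation · Local upper bounds · Competitive analysis

**Mathematics Subject Classification** 90C11 · 90C26 · 90C29 · 90C60 · 68W27

## 1 Introduction

The nondominated set of a nonconvex multiobjective problem can rarely be computed exactly. A common substitute is an enclosure, that is, a union of boxes which contains this set and has a small width (cf. [9, 10, 12]). The upper corners of the boxes come from feasible points. The lower corners require a proof that certain parts of the image space cannot be attained.

Link and Volkwein [14] obtain such proofs from a chain of piecewise linear relaxations. Their method starts with a coarse relaxation and refines it separately for each local upper bound when the need arises. In [11] the relaxations are tailored even more closely to parts of the image space. The purpose is to pay for a fine relaxation only where a coarse one does not suffice. The analysis in [14] gives correctness and a bound on the number of outer iterations, but it does not say how well this purpose is met.

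We therefore ask whether a method can be almost as cheap as one that is told in advance where each relaxation suffices. To isolate this question, we fix the feasible points and charge only for solving relaxations. A method may return an enclosure of width $\sigma\varepsilon$, and its cost is divided by the cost of the cheapest proof of width $\varepsilon$. We call $\sigma\ge1$ the slack. For $K$ relaxations, accessed through feasibility tests, we prove the following.

- For $\sigma\ge K+1$ the ratio is at most 4, and we determine the best deterministic ratio for every cost vector (Corollary 3.2, Proposition 3.3).
- For $\sigma<K+1$ and $k\ge3$ objectives, no ratio holds uniformly over instances and costs (Theorem 5.1). For $k=2$ every $\sigma>1$ admits such a ratio (Proposition 3.5).
- For $\sigma<K+1$, fixed $K$ and $k\ge5$, and $n$ local upper bounds, the best ratio lies between $(\log n)^{\lfloor(k-3)/2\rfloor-o(1)}$ and $O((\log n)^{k+2})$ (Theorems 5.3 and 6.1). This lower bound persists if arbitrary scalarizations may be minimized over the relaxations.

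Thus, from three objectives on, a bounded ratio costs exactly one $\varepsilon$ of width per relaxation. In our hard instances the given points form the entire nondominated set, so the difficulty lies only in the use of the relaxations.

The closest earlier work uses a single oracle or a single objective. In [8, 17] the size of an approximate Pareto set is compared with the smallest possible size, and guarantees for three or more objectives require some loss of accuracy. In [6] the number of weighted sum problems for convex biobjective fronts is analyzed in the same spirit. Certified optimization with evaluations of different cost is studied in [7] for one Lipschitz objective, where the accuracy of each evaluation is known. Quality measures for certificates in the image space are compared in [18]. We take the cheapest proof as a benchmark from [3]. We are not aware of an earlier competitive analysis of the choice of relaxations in enclosure methods. Borrowed techniques are credited where they are used.

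In Sect. 2 we introduce the model. Section 3 contains the methods with bounded ratio. In Sect. 4 we construct a family of instances, from which the lower bounds are derived in Sect. 5. Section 6 gives a method without slack, and Sect. 7 concludes.

## 2 Notations and definitions

We write $[m]=\{1,\dots,m\}$, $e$ for the all-one vector and $e^i$ for the $i$-th unit vector. Inequalities and rounding of vectors are componentwise. A point $z$ *covers* $y$ if $y\le z$. A set covers another set if each point of the latter is covered by a point of the former. A set is *stable* if none of its points covers another one.

We consider
$$\min f(x)\quad\text{s.t.}\quad x\in S \tag{MOP}$$
with $k\ge2$ continuous objectives and a nonempty compact set $S$. We are also given compact relaxations
$$S^1\supseteq\dots\supseteq S^K\supseteq S\qquad\text{with costs}\qquad 0<c_1\le\dots\le c_K,$$
and a box $B=[z^\ell,z^u]$ with $f(S^1)\subseteq\operatorname{int}(B)$.

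For finite sets $N,Z\subseteq\operatorname{int}(B)$, the local upper bound set $U(N)$ and the local lower bound set $L(Z)$ are the unique inclusion-minimal finite subsets of $B$ such that, for all $y\in\operatorname{int}(B)$,
$$\text{no }a\in N\text{ satisfies }a\le y\iff y<u\text{ for some }u\in U(N),\tag{1}$$
$$\text{no }z\in Z\text{ satisfies }y\le z\iff \ell<y\text{ for some }\ell\in L(Z)\tag{2}$$
(cf. [10, 12, 13]). Suppose that $N\subseteq f(S)$ and that no point of $f(S)$ lies strictly below a point of $Z$. Then the union of the boxes $[\ell,u]$ with $\ell\in L(Z)$, $u\in U(N)$ and $\ell\le u$ contains the nondominated set [12, Corollary 3.6]. The *width* of this enclosure is the largest value of $\min_i(u_i-\ell_i)$ over these boxes.

From now on a finite set $N\subseteq f(S)$ is fixed, and $U:=U(N)$.

**Definition 2.1** A point $z$ is *excluded at level* $r$ if no $x\in S^r$ satisfies $f(x)<z$. For $z\in\operatorname{int}(B)$, the *test* $(z,r)$ costs $c_r$. It *succeeds* if $z$ is excluded at level $r$, and *fails* otherwise.

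A *certificate of width* $\varepsilon>0$ is a finite set of successful tests whose points, taken as $Z$, give an enclosure of width at most $\varepsilon$. We denote the least total cost of such a certificate by $\operatorname{opt}(\varepsilon)$, which is $\infty$ if none exists.

Exclusion is preserved when $z$ decreases or $r$ increases. We put
$$Y_\varepsilon:=\{u-\varepsilon e\mid u\in U,\ u-\varepsilon e>z^\ell\}\subseteq\operatorname{int}(B).$$

**Lemma 2.2**
(a) *A finite set of successful tests is a certificate of width $\varepsilon$ if and only if its points cover $Y_\varepsilon$.*
(b) *If no point of $N$ lies strictly below $z\in\operatorname{int}(B)$, then some $v\in U$ covers $z$. This applies to the point of every successful test.*

*Proof* (a) The width exceeds $\varepsilon$ if and only if $\ell<u-\varepsilon e$ for some $\ell\in L(Z)$ and $u\in U$. Since $\ell\ge z^\ell$, such a point $u-\varepsilon e$ lies in $Y_\varepsilon$. The claim follows from (2).

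(b) For all small $\delta>0$, the point $z-\delta e$ covers no point of $N$. By (1) it is covered by an element of $U$. As $U$ is finite, we can let $\delta\to0$. □

**Definition 2.3** A *method with slack* $\sigma\ge1$ receives $B$, $N$, $\varepsilon$ and the costs. It learns about the relaxations only through tests. Whenever $\operatorname{opt}(\varepsilon)<\infty$, it must stop, and its successful tests must form a certificate of width $\sigma\varepsilon$.

The method has *ratio* $\rho$ on a class of instances if its tests cost at most $\rho\cdot\operatorname{opt}(\varepsilon)$ on each of them. A randomized method must be correct almost surely, and its cost is taken in expectation.

**Remark 2.4** In [14, Algorithm 5], each relaxed subproblem supplies at most one point for updating the lower bounds. This is either a nondominated point of the relaxation or a target $u-\delta e$ that was found to be infeasible. Both are excluded at the level in use. Hence a run that ends with the feasible points $N$ and width at most $\varepsilon$ spends at least $\operatorname{opt}(\varepsilon)$ on relaxations.

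Such a subproblem reveals more than a test does. Some of our lower bounds therefore also allow *optimization calls*. At cost $c_r$, such a call returns the lexicographically first minimizer over $f(S^r)$ of any function $\varphi\colon\mathbb R^k\to\mathbb R\cup\{\infty\}$ chosen by the method. The sets $f(S^r)$ will be finite in these bounds. Confirming one update point per call by a test at most doubles the cost.

## 3 Regrouping local upper bounds

Our first method uses targets $v-\varepsilon e$ with $v\in U$, which have the same form as those in [14]. However, a failed target is not simply tried again at the next level. All failed targets are pooled and covered by as few local upper bounds as possible, and these supply the next targets. Covering a cover repeatedly is an idea from the asymmetric $p$-center algorithm in [16].

---
**Algorithm 1** Refinement with regrouping

**Require:** $U$, $\varepsilon$, and a set of levels $J=\{r_1<\dots<r_j\}$ with $r_j=K$

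1. Set $F_1=Y_\varepsilon$.
2. **for** $i=1,\dots,j$ **do**
3. &emsp;Choose a set $W_i\subseteq U$ of least cardinality that covers $F_i$.
4. &emsp;Test $(v-\varepsilon e,r_i)$ for every $v\in W_i$ with $v-\varepsilon e>z^\ell$.
5. &emsp;Let $F_{i+1}$ be the set of points whose test failed in Step 4.
6. **end for**

**return** the successful tests and $F_{j+1}$

---

Every $F_i$ is a subset of $Y_\varepsilon$, so Step 3 is well defined. With $r_0:=0$, let
$$\beta(J):=\max_{r\in[K]}\ \frac1{c_r}\sum_{i\in[j]:\ r_{i-1}<r}c_{r_i},\qquad \beta^*:=\min_J\beta(J).\tag{3}$$
The sum in (3) is the cost of trying the levels of $J$ in increasing order on one target that needs level $r$. Thus $\beta^*$ is the optimal ratio of the online bidding problem [5] for the given costs.

**Theorem 3.1** *If $F_{j+1}=\emptyset$, then Algorithm 1 returns a certificate of width $(j+1)\varepsilon$. If $\operatorname{opt}(\varepsilon)<\infty$, then $F_{j+1}=\emptyset$ and the total cost is at most $\beta(J)\operatorname{opt}(\varepsilon)$.*

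*Proof* Call a point $y$ *settled* if $y\not>z^\ell$ or if the point of a successful test covers $y$. Every point below a settled point is settled.

Suppose that $F_{j+1}=\emptyset$. We show by downward induction that $y-(j+1-i)\varepsilon e$ is settled for all $y\in F_i$. For $i=j+1$ there is nothing to prove. For $i\le j$, choose $v\in W_i$ with $y\le v$. The point $v-\varepsilon e$ is settled or belongs to $F_{i+1}$. In both cases $v-(j+1-i)\varepsilon e$ is settled, which completes the induction.

The case $i=1$ shows that the successful tests cover $Y_{(j+1)\varepsilon}$. The first claim follows from Lemma 2.2(a).

Now fix a cheapest certificate of width $\varepsilon$, and let $n_r$ be the number of its tests at level $r$. Each $y\in F_i$ is covered by the point of one of its tests $(z,r)$. We have $r>r_{i-1}$. This is trivial for $i=1$, and for $i>1$ the test $(y,r_{i-1})$ would otherwise have succeeded. In particular, $F_{j+1}=\emptyset$.

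By Lemma 2.2(b), each such $z$ is covered by an element of $U$. Therefore
$$|W_i|\le\sum_{r>r_{i-1}}n_r .$$
The total cost is at most
$$\sum_{i}c_{r_i}|W_i|\le\sum_r n_r\sum_{i:\ r_{i-1}<r}c_{r_i}\le\beta(J)\sum_rn_rc_r=\beta(J)\operatorname{opt}(\varepsilon).\qquad\square$$

**Corollary 3.2** *Let $k$ and $K$ be arbitrary.*
(a) *There is a deterministic method with slack $K+1$ and ratio $\beta^*\le4$.*
(b) *Let $j\in\mathbb N$, $\Gamma\ge2^j$ and $c_K/c_1\le\Gamma$. Then there is a deterministic method with slack $j+1$ and ratio $2\Gamma^{1/j}$.*

*Proof* (a) It remains to bound $\beta^*$, which we do by the usual doubling rule. For each $i\ge0$, put into $J$ the largest level of cost at most $2^ic_1$. Given $r$, let $i$ be minimal with $c_r\le2^ic_1$. The sum in (3) is then at most $2^{i+1}c_1\le4c_r$.

(b) Use the bounds $\Gamma^{i/j}c_1$, $i\in[j]$, in place of $2^ic_1$. The sum is then at most $2\Gamma^{i/j}c_1\le2\Gamma^{1/j}c_r$. □

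**Proposition 3.3** *For every $k$, every cost vector and every slack $\sigma$, no deterministic method has a ratio smaller than $\beta^*$.*

*Proof* Let $\varepsilon=1$, $H>\sigma$, $B=[-1,H+1]^k$ and $f(S)=N=\{He^1,\dots,He^k\}$. Then $Y_1=\{(H-1)e\}$ and $Y_\sigma=\{(H-\sigma)e\}$. For $r^*\in[K]$, let $f(S^r)=N\cup\{0\}$ if $r<r^*$, and $f(S^r)=N$ otherwise. We have $\operatorname{opt}(1)=c_{r^*}$, and every certificate of width $\sigma$ contains a test of level at least $r^*$.

Run the method with $r^*=K$. Let $J$ consist of the levels that, when first used, exceed all levels used before. For any $r^*$, the run is the same up to the first test of level at least $r^*$. Its cost is therefore at least the sum in (3) for $r=r^*$, and the ratio is at least $\beta(J)$. □

**Remark 3.4** (1) Step 3 is a set cover problem on the explicit list $U$ and does not involve (MOP). Solving it greedily takes polynomial time and multiplies the ratio by at most $1+\ln|U|$.

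(2) If $F_{j+1}\ne\emptyset$, then even the finest relaxation attains a point strictly below each target in $F_{j+1}$. These are the places where $N$ or the relaxations have to be improved.

(3) The benchmark depends little on the choice of a good set $N$. Let $\gamma>0$, and suppose that for each $x\in S$ some $a\in N$ satisfies $a\le f(x)+\gamma\varepsilon e$. Let $N'\subseteq f(S)$ be any other finite set, and let $u\in U$ satisfy $u-(1+\gamma)\varepsilon e>z^\ell$. By (1), no point of $N$ lies strictly below $u$. Hence no point of $N'$ lies strictly below $u-\gamma\varepsilon e$, and $U(N')$ covers this point by Lemma 2.2(b). So every certificate of width $\varepsilon$ for $N'$ is a certificate of width $(1+\gamma)\varepsilon$ for $N$.

For two objectives, regrouping is not needed. After rounding, each target can be refined on its own.

**Proposition 3.5** *For $k=2$, every $K$ and every $\gamma>0$, there is a deterministic method with slack $1+\gamma$ and ratio $12+8/\gamma$.*

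*Proof* Round the points of $Y_\varepsilon$ down to the grid $\gamma\varepsilon\mathbb Z^2$, and let $\hat Y$ be the set of maximal rounded points. For each $\hat y\in\hat Y$ with $\hat y>z^\ell$, try the levels of a set $J$ with $\beta(J)\le4$ until a test succeeds. These points cover $Y_{(1+\gamma)\varepsilon}$.

Each tested point is covered by a test $(z,r)$ of a cheapest certificate, and we spend at most $4c_r$ on it. By Lemma 2.2(b), it suffices to show that each $v\in U$ covers at most $3+2/\gamma$ tested points. Note that distinct points of $\hat Y$ differ in both coordinates.

If $v_i\le z^\ell_i+\varepsilon$ for some $i$, there are at most $1+1/\gamma$ such points. Otherwise $v-\varepsilon e\in Y_\varepsilon$, so $v\le y^0+(1+\gamma)\varepsilon e$ for some $y^0\in\hat Y$. Every other $\hat y\in\hat Y$ with $\hat y\le v$ then has a coordinate in $(y_i^0,\,y_i^0+(1+\gamma)\varepsilon]$. This leaves at most $1+2(1+\gamma)/\gamma=3+2/\gamma$ points. □

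## 4 Layered instances

In this section $\varepsilon=1$. A set $V\subseteq[H]^k$ is a *down-set* if it contains every point of $[H]^k$ that it covers. We first show that the equidistant McCormick relaxations of [14, 15] can realize any chain of down-sets.

**Lemma 4.1** *Let $q\ge2$ be an integer, let $V^1\subseteq\dots\subseteq V^K\subseteq V\subsetneq[H]^k$ be down-sets, and let $B=[-1,H]^k$. There is a mixed-integer program with linear objectives and one quadratic constraint with the following properties. Here $S^r$ denotes its piecewise McCormick relaxation with $q^{r-1}$ equal pieces.*

(a) *We have $f(S^r)=([H]^k\setminus V^r)-e$. A point $z\in(0,H]^k$ is excluded at level $r$ if and only if $\lceil z\rceil\in V^r$. A point $z\not>0$ is excluded at every level.*

(b) *The nondominated set $N$ depends only on $V$. The set $U(N)$ consists of the maximal elements of $V$ and at most $k$ points with a zero coordinate.*

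*Proof* Put $I^r=([H]^k\setminus V^r)-e$ and $I=([H]^k\setminus V)-e$, and let $\delta_r=q^{3-2r}/(q+1)^2$. Set $\gamma_y=0$ for $y\in I$. For $y\in I^1\setminus I$, set $\gamma_y=\delta_r$, where $r$ is maximal with $y\in I^r$. With binary variables $\chi_y$, $y\in I^1$, and $\xi\in[0,1]$, consider
$$\min\sum_y\chi_y\,y\quad\text{s.t.}\quad\sum_y\chi_y=1,\quad(q+1)\xi=1,\quad\xi^2\ge\frac1{(q+1)^2}+\sum_y\gamma_y\chi_y .$$
Its image set is $I$.

On a piece $[\alpha,\alpha']$, the McCormick overestimator exceeds $\xi^2$ by $(\xi-\alpha)(\alpha'-\xi)$. Since $q^{r-1}\equiv\pm1\pmod{q+1}$, this excess equals $\delta_r$ at $\xi=1/(q+1)$. Hence $\chi_y=1$ is feasible in $S^r$ exactly if $\gamma_y\le\delta_r$, that is, if $y\in I^r$. An integer point $y$ satisfies $y<z$ exactly if $y+e\le\lceil z\rceil$. This proves (a).

A point $y\in\operatorname{int}(B)$ covers no point of $I$ exactly if it has a negative coordinate or $\lfloor y\rfloor+e\in V$. Equivalently, it lies strictly below a maximal element of $V$ or strictly below one of the points $He-He^i$. The set $U(N)$ consists of the maximal points of this list, which proves (b). □

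These programs are easy to solve from their formulas. Our lower bounds concern methods that use the relaxations as black boxes.

**The tree.** Let $D=k-1$, and let $X\subseteq[h]^D$ be a stable set with $q:=|X|\ge2$. A *node of level* $j\in\{0,\dots,K\}$ is a word $\nu=(x^K,\dots,x^{j+1})$ over $X$. The root is the empty word, and the leaves have level 0. A node $\nu$ of level $j\ge1$ is an *inner node*, with children $\nu x$ for $x\in X$. We define
$$o(\nu)=\sum_{i>j}h^{i-1}(x^i-e),\qquad p(\nu)=o(\nu)+h^je,\qquad p(\nu,a)=o(\nu)+h^{j-1}a,$$
the last for inner nodes and $a\in[h]^D$. Then $p(\nu x)=p(\nu,x)$ and $p(\nu,a)\le p(\nu)$. For every leaf $\lambda$,
$$p(\lambda)\le p(\nu,a)\iff\lambda\text{ lies in the subtree of a child }\nu x\text{ with }x\le a.\tag{4}$$

To see this, compare the base-$h$ digits of $p(\lambda)-e$ and $p(\nu,a)-e$. Suppose that $\lambda$ first differs from $\nu$ at a position $i>j$. By stability, its letter at this position is larger in some coordinate, so the inequality fails. If $\lambda$ extends $\nu$, the inequality is decided at position $j$, because all lower digits of $p(\nu,a)-e$ equal $h-1$.

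**The layers.** The last objective separates the levels. Let $g=K+1$ and $H=gh^K+1$. For $\nu$ of level $j$, put
$$P(\nu)=\big(g\,p(\nu),\ K+1-j\big),\qquad P(\nu,a)=\big(g\,p(\nu,a),\ K+1-j\big).$$
Let $V\subsetneq[H]^k$ be the down-set generated by all points $P(\nu)$.

For $z>0$, let $\pi(z)=\lceil(z_1,\dots,z_D)/g\rceil$. Then $z\le P(\nu,a)$ holds exactly if $\pi(z)\le p(\nu,a)$ and $z_k\le K+1-j$. We say that $z$, or a test at $z$, *reaches* the leaf $\lambda$ if $z>0$ and $p(\lambda)\le\pi(z)$. The points $z$ and $\lceil z\rceil$ reach the same leaves.

**The hidden data.** For each inner node $\nu$, choose a set $A(\nu)\subseteq[h]^D$ that covers $X$. Let $\tau(\nu)$ be the least number of its elements needed to cover $X$. Let $V^r$ be the down-set generated by

- the points of $V$ that reach no leaf, and
- the points $P(\nu,a)$, where $\nu$ is an inner node of level at most $r$ and $a\in A(\nu)$.

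We apply Lemma 4.1, take $N$ to be the nondominated set, and let $c_r=q^{r-1}$ be the number of pieces. We call the result a *layered instance*. The input of a method does not depend on the sets $A(\nu)$, and $|U|\le2q^K+k$.

**Lemma 4.2** *Every layered instance has the following properties, where $z\in(-1,H]^k$.*

(a) $\operatorname{opt}(1)\le1+\sum_{j=1}^Kq^{j-1}\sum_{\nu\text{ of level }j}\tau(\nu)$.

(b) *If $\sigma<K+1$, then every certificate of width $\sigma$ reaches every leaf.*

(c) *If $z$ reaches no leaf, then its exclusion does not depend on the sets $A(\nu)$.*

(d) *If $z$ reaches a leaf, then it is excluded at level $r$ exactly if $z\le P(\nu,a)$ for an inner node $\nu$ of level at most $r$ and some $a\in A(\nu)$.*

(e) *If $z\le P(\nu,a)$, then every leaf reached by $z$ lies in the subtree of a child $\nu x$ with $x\le a$.*

*Proof* (a) By Lemma 4.1(b), each point of $Y_1$ has the form $P(\nu)-e$. For the root, this point has last coordinate 0, so it is excluded at level 1. If $\nu$ has level $j$ and $x\le a\in A(\nu)$, then $P(\nu x)-e\le P(\nu,a)$, and $P(\nu,a)$ is excluded at level $j$. Hence $\tau(\nu)$ tests of level $j$ take care of all children of $\nu$.

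(b) Only the leaves have last coordinate $K+1$, and their points are pairwise incomparable by (4). So $P(\lambda)\in U$ for each leaf $\lambda$. Since $\sigma<g$, we have $P(\lambda)-\sigma e>0$, and the certificate contains a point $z\ge P(\lambda)-\sigma e$. This point is positive and satisfies $z_i>g(p_i(\lambda)-1)$ for $i\in[D]$. Hence it reaches $\lambda$.

Parts (c) and (d) follow from Lemma 4.1(a). In (c), a positive point is excluded exactly if $\lceil z\rceil\in V$. Part (e) follows from (4). □

## 5 Lower bounds below the threshold

We first show that $K+1$ is the exact threshold for three or more objectives.

**Theorem 5.1** *Let $k\ge3$, $K\ge1$ and $\sigma<K+1$. No deterministic or randomized method with slack $\sigma$ has a finite ratio on the class of layered instances.*

*Proof* Let $h=q$ and $X=\{(i,q+1-i,1,\dots,1)\mid i\in[q]\}$, and number the children of each node by $i$. For the inner nodes, choose $s_\nu\in[q-1]$ independently and uniformly, and put
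$$A(\nu)=\{(s_\nu,q,1,\dots,1),\ (q,q-s_\nu,1,\dots,1)\}.$$
The first point covers the letters $i\le s_\nu$, and the second covers the letters $i>s_\nu$. By Lemma 4.2(a),
$$\operatorname{opt}(1)\le(2K+1)q^{K-1}.\tag{5}$$

*Step 1: assigning tests to nodes.* Consider a test $(z,r)$ that reaches a leaf, and let $j=\min\{r,K+1-\lceil z_k\rceil\}$. By Lemma 4.2(d) and (e), it fails unless $j\ge1$ and all leaves it reaches have a common ancestor $\nu$ of level $j$. If these conditions hold, we say that the test *belongs to* $\nu$.

Such a test succeeds exactly if $\pi(z)\le p(\nu,a)$ for some $a\in A(\nu)$. Indeed, suppose that $\pi(z)\le p(\nu',a')$ for a node $\nu'$ in the subtree of a child $\nu x$. Then $\pi(z)\le p(\nu x)\le p(\nu,a)$ for some $a\in A(\nu)$.

Thus a test belonging to $\nu$ costs at least $q^{j-1}$, and its outcome depends only on $s_\nu$. All tests that belong to no node have predetermined outcomes. Every successful test that reaches a leaf belongs to a node.

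*Step 2: cheap nodes are rare.* Let $R\in\mathbb N$. In a given run, call a node $\nu$ of level $j$ *$R$-cheap* if the tests belonging to nodes of its subtree cost at most $Rq^{j-1}$ in total, and the successful ones among them reach all leaves of this subtree. Let $\phi_j(R,q)$ be the supremum of the probability of this event, over all deterministic methods and all nodes of level $j$. We claim that
$$\lim_{q\to\infty}\phi_j(R,q)=0\qquad\text{for all }j\text{ and }R.\tag{6}$$
No test belongs to a leaf, so $\phi_0=0$.

Let $\nu$ have level $j\ge1$, fix $\eta\in(0,1)$, and condition on all $s_{\nu'}$ with $\nu'\neq\nu$. The run is now determined by the outcomes of the tests belonging to $\nu$. If $\nu$ is $R$-cheap, there are at most $R$ such tests. The values of $s_\nu$ for which $\nu$ is $R$-cheap therefore split into at most $2^R$ classes, with identical runs within each class. The classes with fewer than $\eta2^{-R}(q-1)$ elements have total probability at most $\eta$.

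Let $C$ be any other class. A successful test belonging to $\nu$ reaches leaves of at most one child with index in $C$. For if it reached leaves of children $i<i'$ with $i\in C$, it would fail for $s_\nu=i$.

Put $\eta'=\eta2^{-R-1}$. For large $q$, at least $|C|-R\ge\eta'q$ children have no leaf reached by a successful test belonging to $\nu$. Their leaves are thus reached by successful tests belonging to their own subtrees. With $R'=\lceil2R/\eta'\rceil$, at most $\eta'q/2$ children account for a cost above $R'q^{j-2}$. Hence at least $\eta'q/2$ children are $R'$-cheap.

Without the conditioning, the expected number of $R'$-cheap children is at most $q\,\phi_{j-1}(R',q)$. Markov's inequality gives
$$\phi_j(R,q)\le\eta+\frac{2}{\eta'}\,\phi_{j-1}(R',q).$$
Letting first $q\to\infty$ and then $\eta\to0$ proves (6) by induction.

*Step 3: conclusion.* By Lemma 4.2(b), the root is $R$-cheap in every run that costs at most $Rq^{K-1}$. For large $q$, (6) shows that every deterministic method has expected cost at least $Rq^{K-1}/2$. By conditioning on the random choices, the same holds for randomized methods. In view of (5), the ratio is at least $R/(4K+2)$, and $R$ was arbitrary. □

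For quantitative bounds we hide a few useful points among many candidates. This argument also allows optimization calls.

**Lemma 5.2** *Let $X\subseteq[h]^D$ be stable with $|X|=q\ge2$, and let $\mathcal A\subseteq[h]^D$ be a set of candidates. Let $M,t\in\mathbb N$, $\theta\in(0,1]$ and $b,\mu>0$ satisfy the following conditions.*

(i) *Each candidate covers at most $M$ points of $X$.*
(ii) *Each point of $X$ is covered by at least $\mu/\theta$ candidates.*
(iii) *Any $t+1$ points of $X$ are simultaneously covered by at most $b$ candidates, and $\theta b\le1/(2KM)$.*

*Then every randomized method with slack $\sigma<K+1$, even one using optimization calls, has ratio at least*
$$\frac{q}{(t+1)(1+K\bar\tau)},\qquad\text{where }\bar\tau=\theta|\mathcal A|+q\exp(-\mu),$$
*on the layered instances built from $X$.*

*Proof* Call $a\in[h]^D$ *small* if it covers at most $t$ points of $X$. For each inner node $\nu$ and each candidate $a$, *select* the pair $(\nu,a)$ independently with probability $\theta$. Let $A(\nu)$ consist of the small points and the candidates selected for $\nu$.

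The points of $X$ are small, so those missed by the selected candidates can cover themselves. By (ii), $\mathbb E\,\tau(\nu)\le\bar\tau$. Lemma 4.2(a) yields
$$\mathbb E\operatorname{opt}(1)\le q^{K-1}(1+K\bar\tau).\tag{7}$$

We reveal the selection only as needed. Suppose we have to decide whether $z$ is excluded at level $r$. Nothing needs to be revealed if $z$ reaches no leaf. The same holds if $z\le P(\nu,a)$ for a node of level at most $r$, where $a$ is small or $(\nu,a)$ is already known to be selected. In all other cases we make an *inspection*: we reveal all unrevealed pairs $(\nu,a)$ of level at most $r$ with $z\le P(\nu,a)$. By Lemma 4.2(d), $z$ is excluded exactly if the inspection finds a selected pair.

An inspection reveals at most $Kb$ pairs. Indeed, by Lemma 4.2(e), at most one node $\nu$ per level is involved. For this node, the set $\{a\in[h]^D\mid z\le P(\nu,a)\}$ is closed under componentwise minima, so it has a least element. That element is not small, and by (iii) the set contains at most $b$ candidates. Given the past, an inspection therefore finds at most $K\theta b\le1/(2M)$ selected pairs in expectation.

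A test needs at most one inspection. For an optimization call, order the points $y\in[H]^k-e$ by $\varphi$, breaking ties lexicographically. Examine them in this order until $y+e$ is not excluded. By Lemma 4.1(a), this $y$ is the answer. Each inspection ends the search with conditional probability at least $1/2$, so the expected number of inspections is at most 2. Given the past, a test or call thus finds at most $1/M$ selected pairs in expectation.

Credit a found pair $(\nu,a)$ with the leaves in the subtrees of the children $\nu x$ with $x\le a$. If it was found at cost $c_r$, these are at most $Mq^{r-1}=Mc_r$ leaves by (i). Hence the expected total credit is at most the expected cost of the method.

By Lemma 4.2(b), every leaf is reached by a successful test $(z,r)$. Its point satisfies $z\le P(\nu,a)$ for a node of level at most $r$, where $(\nu,a)$ has been found or $a$ is small. In the first case, all leaves reached by $z$ have been credited. In the second case, $z$ reaches at most $tc_r$ leaves. As there are $q^K$ leaves,
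$$q^K\le(t+1)\,\mathbb E[\text{cost}].$$
Together with (7), this proves the claim. □

We apply the lemma to dyadic boxes of equal volume, a configuration known from lower bounds for range searching [4].

**Theorem 5.3** *Fix $k\ge5$, $K\ge1$ and $\sigma<K+1$, and let $d=\lfloor(k-1)/2\rfloor$. On layered instances with $|U|\le n$, every randomized method with slack $\sigma$, even one using optimization calls, has ratio*
$$\Omega\!\left(\frac{(\log n)^{d-1}}{(\log\log n)^{d}}\right).$$

*Proof* Let $h=2^m$ with $m$ large. A dyadic interval of depth $i$ is one of the $2^i$ consecutive blocks of equal length in $[h]$. The depth of a product of $d$ dyadic intervals is the sum of their depths.

Encode a box $\prod_{i=1}^d[\alpha_i,\alpha_i']$ by the vector $(\alpha_1,h+1-\alpha_1',\dots,\alpha_d,h+1-\alpha_d')$, padded with a 1 if $D>2d$. The code of a box $Q'$ covers the code of $Q$ exactly if $Q'\subseteq Q$.

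Let $X$ consist of the codes of the dyadic boxes of depth $m$. These boxes have equal size, so $X$ is stable. With $M=\binom{m+d-1}{d-1}$, we have $q=M2^m$. Let $\mathcal A$ consist of the codes of the $h^d$ single points. Each point lies in $M$ of the boxes, and each box contains $h^d2^{-m}$ points. So (i) and (ii) hold with
$$\mu=\ln M,\qquad\theta=2^mh^{-d}\ln M\le1,\qquad\bar\tau=2^m(1+\ln M).$$

Put $s=\lceil\log_2(2KM\ln M)\rceil$ and $t=(s+1)^{d-1}$. A nonempty intersection of boxes of depth $m$ is a dyadic box of some depth $m+s'$. A box of depth $m$ containing it is determined by $d$ nonnegative depth differences with sum $s'$. There are at most $(s'+1)^{d-1}$ such boxes. For an intersection of $t+1$ boxes, this forces $s'>s$. Hence (iii) holds with $b=h^d2^{-m-s}$.

Since $M=\Theta(m^{d-1})$ and $t=O((\log m)^{d-1})$, Lemma 5.2 gives the ratio $\Omega(m^{d-1}/(\log m)^d)$. The largest $m$ with $2q^K+k\le n$ is of order $\log n$. □

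The gaps between the costs grow in these instances. Some growth is necessary for $\sigma\ge2$, by Corollary 3.2(b). The next result shows that the trade-off in that corollary is optimal, up to logarithmic factors, among bounds that do not depend on $k$.

**Corollary 5.4** *Fix $j\in\mathbb N$ and $\sigma<j+2$. Consider instances with $c_K/c_1\le\Gamma$ and an unrestricted number of objectives. As $\Gamma\to\infty$, every randomized method with slack $\sigma$ has ratio $\Omega(\Gamma^{1/j}/\log^2\Gamma)$ on them, even with optimization calls.*

*Proof* Take $K=j+1$ and $q=\lfloor\Gamma^{1/j}\rfloor$, so that $c_K/c_1\le\Gamma$. Let $D=q$, $h=2$, $X=\{e+e^i\mid i\in[q]\}$ and $\mathcal A=[2]^q$. The conditions of Lemma 5.2 hold with
$$M=q,\quad\mu=\ln q,\quad\theta=2^{1-q}\ln q,\quad t=\lceil\log_2(2Kq\ln q)\rceil,\quad b=2^{q-t-1}.$$
Here $\bar\tau=1+2\ln q$, so the ratio is $\Omega(q/\log^2q)$. □

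## 6 A scheme without slack

We finally show that an exponent linear in $k$, as in Theorem 5.3, is also sufficient, even for $\sigma=1$. The scheme maintains a fractional certificate by the multiplicative rule for online set cover [1]. It selects its tests through a range tree decomposition [2].

Let $n=|U|$, and assume $Y_\varepsilon\ne\emptyset$. Let $G=G_1\times\dots\times G_k$, where $G_i$ is the set of $i$-th coordinates occurring in $Y_\varepsilon$. Arrange each $G_i$ as a binary search tree of minimal height. For $y\in G$, let $T(y)$ be the set of all $v\in G$ such that every $v_i$ equals $y_i$ or is an ancestor of it. Then $|T(y)|\le\Lambda:=(1+\log_2n)^k$. Taking lowest common ancestors shows that, for $y,z\in G$,
$$y\le z\quad\Longrightarrow\quad y\le v\le z\ \text{ for some }v\in T(y)\cap T(z).\tag{8}$$

Each of the $m:=K|G|\le Kn^k$ pairs $(z,r)\in G\times[K]$ carries a weight $\omega(z,r)$. A pair $(z,r)$ is *alive* until a test $(v,r)$ with $v\le z$ fails. Let $O\subseteq Y_\varepsilon$ be the set of points not yet covered by a successful test. We write
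$$W=\sum_{(z,r)\in G\times[K]}c_r\,\omega(z,r),\qquad O_v=\{y\in O\mid y\le v,\ v\in T(y)\}.$$
Further, $\omega_{v,r}$ denotes the total weight of the alive pairs $(z,r)$ with $v\le z$ and $v\in T(z)$.

---
**Algorithm 2** Testing along a fractional certificate

**Require:** $Y_\varepsilon$ and the costs

1. Set all weights to 0.
2. **while** $O\ne\emptyset$ **do**
3. &emsp;**for** $y\in O$ **do**
4. &emsp;&emsp;If no pair $(z,r)$ with $z\ge y$ is alive, stop and report $\operatorname{opt}(\varepsilon)=\infty$.
5. &emsp;&emsp;While the alive pairs with $z\ge y$ have total weight below 1, raise each of their weights at rate $(\omega(z,r)+1/m)/c_r$.
6. &emsp;**end for**
7. &emsp;Test a pair $(v,r)$ with $\omega_{v,r}\ge\dfrac1{3K\Lambda}$ and $|O_v|\ge\dfrac{c_r|O|}{3\Lambda W}$.
8. **end while**

**return** the successful tests

---

**Theorem 6.1** *Algorithm 2 is a method with slack 1 and ratio*
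$$6\,(1+\log_2n)^k\,(K+1+\ln n)\,\ln(1+Kn^k).$$
*For fixed $k$ and $K$, this is $O((\log n)^{k+2})$.*

*Proof* Fix a cheapest certificate. Replacing each of its points by the componentwise maximum of the points of $Y_\varepsilon$ it covers, we may assume that its points lie in $G$. Its pairs stay alive throughout, so the algorithm never stops in Step 4.

During Step 5, the quantity $W$ grows at rate at most 2. At the same time, $c_r\ln(1+m\,\omega(z,r))$ grows at rate 1 for at least one pair of the certificate. No weight exceeds 1. The total time spent in Step 5 is therefore at most $\ln(1+m)\operatorname{opt}(\varepsilon)$, and we always have
$$W\le\bar W:=2\ln(1+m)\operatorname{opt}(\varepsilon).$$

Next we show that Step 7 can be carried out. By Step 5, (8) and the bound on $|T(\cdot)|$,
$$\sum_{v,r}|O_v|\,\omega_{v,r}\ge|O|,\qquad\sum_v|O_v|\le\Lambda|O|,\qquad\sum_{v,r}c_r\,\omega_{v,r}\le\Lambda W.$$
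By the second inequality, the pairs violating the first condition of Step 7 contribute at most $|O|/3$ to the first sum. By the third inequality, the same holds for the pairs violating the second condition. So some pair satisfies both.

A failed test $(v,r)$ kills pairs that contribute at least $c_r/(3K\Lambda)$ to $W$. Each pair is killed at most once, so the failed tests cost at most $3K\Lambda\bar W$ in total.

A successful test costs at most $3\Lambda\bar W|O_v|/|O|$ and removes $O_v$ from $O$. These fractions add up to at most $1+\frac12+\dots+\frac1n\le1+\ln n$.

The total cost is thus at most $3\Lambda\bar W(K+1+\ln n)$. In particular, the algorithm stops, and it returns a certificate of width $\varepsilon$ by Lemma 2.2(a). □

## 7 Conclusion

For a given set of feasible points and $K$ relaxations accessed through tests, we have determined the slack needed for a bounded cost ratio. From three objectives on it is exactly $K+1$. At this slack, the best deterministic ratio for the whole enclosure equals the best ratio for a single target. It is attained by regrouping the failed targets before each refinement. For two objectives, any slack above one suffices.

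Our analysis assumes that the cost of a subproblem depends only on its level, and it does not charge for finding feasible points. It makes no claim about running times in practice. We have not determined the exact exponent between Theorems 5.3 and 6.1, nor whether optimization calls lower the threshold for three or four objectives.
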